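# The limits of graph-based penalties in sparse linear discriminant analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph-based sparse linear discriminant analysis turns a feature graph into a penalty on the discriminant vector. We determine how well such penalties can classify. Our model has two balanced Gaussian classes, $n$ observations, $p$ features and squared Mahalanobis distance $\Delta\ge1$. The precision matrix is supported on a known graph and has eigenvalues bounded away from $0$ and $\infty$. The discriminant vector is $s$-sparse, with $s\to\infty$ and $s\ln p\le n^{1-\varepsilon}$. The penalty may be nonconvex and may depend on the graph and the sample means, but not on the sample covariance. We consider global minimizers with at most $n^{1+\varepsilon/4}$ nonzero coefficients, tuned over $e^{o(s)}$ choices.

Let $V$ be the largest number of vertices within distance $\lceil\ln n\rceil$ of $s$ vertices. If $p$ is polynomial in $n$ or the degrees are bounded, the best worst-case order of the log-ratio of the error rate to the Bayes error is
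$$\{s\ln(ep/s)+\Delta s\ln(2V/s)\}/n .$$
For long banded graphs the second term is of order $\Delta s\ln\ln n/n$. When the active set is a union of connected components, $\Delta\to\infty$ and $\Delta s/n\to a$, the best worst-case limit of the ratio is exactly $e^{a/8}$. These limits are specific to penalization: for bounded degrees, a node-wise plug-in rule has ratio tending to one whenever $\Delta=o(n)$.

*Keywords:* Gaussian graphical models; Minimax lower bound; Regularization; Volume growth.

*AMS subject classifications:* 62H30, 62C20.

## 1. Introduction

Linear discriminant analysis (LDA) requires regularization when features outnumber observations. One line of work regularizes the covariance matrix and the mean difference separately [10,18]. Another estimates the discriminant vector itself [3,9,14], often by penalizing a criterion built from the within-class variance of the scores. Penalization appears to be a flexible way to use prior knowledge, since the penalty can be adapted to any known structure.

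Liu, Yu and Liu [13] developed this idea for a graph on the features. Their method, GSLDA, places a latent group penalty on the neighborhoods of the graph. Assuming that no edge joins an active feature to an inactive one, they showed that the ratio of its error rate to the Bayes error can tend to one while the Bayes error tends to zero. With bounded eigenvalues, weights at least one, and the tuning parameter of their Theorem 2, the condition of their Theorem 3 requires $\Delta^3s\ln p=o(n)$. It is natural to ask how much of this condition a better analysis, or a better penalty, could remove.

Existing lower bounds fall into two groups. The first concerns all procedures. Without a graph, Cai and Zhang [4] found the minimax excess error $(s\ln p/n)\exp\{-(1/8+o(1))\Delta\}$ for diverging $\Delta$. The $o(1)$ term absorbs powers of $\Delta$, so this formula does not determine the error ratio. Kolar and Liu [11] studied support recovery, and Fan, Jin and Yao [10] studied rare and weak signals under a sparse precision matrix. The second group concerns classes of penalized regression estimators. It covers coordinate-separable penalties with specially constructed designs [22] and convex penalties [1,5,19]. Neither group shows what a freely designed penalty can gain from a graph.

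In this paper, we answer that question for balanced Gaussian classes with bounded eigenvalues, $s\to\infty$ and $s\ln p\le n^{1-\varepsilon}$. We require no convexity, symmetry or continuity of the penalty. We do require that it not depend on the sample covariance, that the fit be a global minimizer with at most $n^{1+\varepsilon/4}$ nonzero coefficients, and that there be only $e^{o(s)}$ tuning choices. When $p$ is polynomial in $n$ or the degrees are bounded, the optimal rate is determined by the volume of graph neighborhoods of radius $\ln n$. Under the structural assumption of [13], we also obtain the exact constant, and the condition $\Delta^3s\ln p=o(n)$ is replaced by the necessary and sufficient condition $\Delta s=o(n)$.

A usual testing argument cannot give these lower bounds, because other classifiers beat them. We instead couple the sample covariance matrices of many models. Under the coupling, each matrix assigns a larger variance than its competitors to directions near its own Bayes direction. A criterion that prefers small variance then cannot succeed for two separated models at once.

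Section 2 defines the class of penalized rules. Section 3 describes the procedures used for the upper bounds. Section 4 states the theorems, and Section 5 applies them to several graphs. Section 6 discusses their scope. The Appendix contains the proofs.

## 2. Methodology

We first fix the model and formulate penalized rules. We then introduce the graph quantity that controls their performance.

### 2.1. Setting and formulation of penalized rules

We observe $n/2$ independent vectors from each of $\mathcal N(\mu^{(1)},\Sigma)$ and $\mathcal N(\mu^{(2)},\Sigma)$ in $\mathbb R^p$. Write
$$\Omega=\Sigma^{-1},\quad \delta=\mu^{(1)}-\mu^{(2)},\quad \beta^*=\Omega\delta,\quad A=\operatorname{supp}(\beta^*).$$
The sample means are $\bar x^{(1)},\bar x^{(2)}$, and $\hat\delta=\bar x^{(1)}-\bar x^{(2)}$. The pooled covariance matrix $S$ has $\nu=n-2$ degrees of freedom and is independent of the means. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm.

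Let $\mathcal G$ be a known graph on $\{1,\dots,p\}$, and fix $\kappa>1$. The parameter space $\Theta=\Theta(\mathcal G,s,\Delta)$ consists of all $\theta=(\mu^{(1)},\mu^{(2)},\Omega)$ such that $\Omega_{jl}=0$ for distinct nonadjacent $j,l$, and
$$\kappa^{-1}\mathbf I\preceq\Omega\preceq\kappa\mathbf I,\qquad \|\beta^*\|_0\le s,\qquad \delta^\top\Omega\delta=\Delta .$$

A linear classifier assigns $x$ to class 1 when $\beta_0+x^\top\beta>0$. Let $Q$ be its error rate under equal class probabilities, given the training data. The Bayes error is $Q^*=\Phi(-\sqrt\Delta/2)$. We use the loss
$$L=\ln(Q/Q^*),$$
so that the optimality property studied in [13] reads $L\to0$ in probability.

**Definition 1.** A *criterion* is a function $F(q,\beta)$ on $[0,\infty)\times\mathbb R^p$ such that, for each $\beta$, the map $F(\cdot,\beta)$ is either identically $+\infty$ or finite and strictly increasing. It may depend on the two sample means and on any nonrandom quantity, including $\mathcal G$.

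A *penalized fit* is a Borel function $\hat\beta$ of $(\bar x^{(1)},\bar x^{(2)},S)$ such that, for some criterion, almost surely
$$\hat\beta\in\operatorname*{argmin}_\beta F(\beta^\top S\beta,\beta),\qquad \|\hat\beta\|_0\le n^{1+\varepsilon/4},\tag{1}$$
and the minimum is finite. Here $\varepsilon\in(0,1)$ is fixed.

A *penalized rule* computes $T$ penalized fits, where $\ln T=o(s)$. It then uses the training data in any way to select one fit and an intercept.

After the regression intercept is eliminated, GSLDA with a given graph has the criterion
$$F(q,\beta)=\frac\nu n\,q+\Big(2-\frac{\hat\delta^\top\beta}{2}\Big)^2+\lambda\|\beta\|_{\mathcal G,\tau}.\tag{2}$$
Its recommended weights $\tau_j=|\mathcal N^{(j)}|^{1/2}/|\hat\delta_j|$ are permitted. Here $\mathcal N^{(j)}$ consists of $j$ and its neighbors, and we put $d=\max_j|\mathcal N^{(j)}|$. The criteria of [9,14], and their versions with fused, Laplacian, concave or $\ell_0$ penalties, are also permitted.

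**Remark 1.** The sparsity requirement in (1) is vacuous when $p\le n^{1+\varepsilon/4}$. For any $p$, GSLDA has a minimizer with at most $nd$ nonzero coefficients (Appendix A), which meets the requirement when $d\le n^{\varepsilon/4}$. The selection step allows cross validation over a grid.

### 2.2. Volume growth of the graph

Let $B(I,r)$ be the set of vertices within graph distance $r$ of a set $I$. Define
$$V(m,r)=\max_{|I|\le m}|B(I,r)|,\qquad \Lambda=\ln\frac{2V(s,\lceil\ln n\rceil)}{s}.$$
For $s\le p$ we have $\ln2\le\Lambda\le\ln(2p/s)$. Since $V(s,r)\le sd^r$, we have $\Lambda=O(\ln n)$ if either $d$ is bounded or $p$ is polynomial in $n$.

The radius $\ln n$ arises from the identity $\delta=\Sigma\beta^*$. The mean difference decays at least geometrically away from $A$, but it can remain polynomially large in $1/n$ up to a distance of order $\ln n$. At such a vertex $j$, a small change in $\Omega_{jj}$ is enough to create a relevant coefficient in $\beta^*$.

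## 3. Screening and method implementation

All three procedures below use the intercept $\hat\beta_0=-(\bar x^{(1)}+\bar x^{(2)})^\top\hat\beta/2$. They may use $s$, $\Delta$ and $\kappa$; we do not study adaptation.

### 3.1. Screening to logarithmic depth

Let $r=K_1\lceil\ln n\rceil$. Let $J$ index the $\min\{p,2V(s,r)\}$ largest values of $|\hat\delta_j|$, and put $\mathcal C=B(J,r)$. Solve the convex problem
$$\min\big\{\beta^\top S\beta-2\hat\delta^\top\beta+\lambda\|\beta\|_1:\ \operatorname{supp}(\beta)\subseteq\mathcal C,\ \|\beta\|_1\le\sqrt{\kappa s\Delta}\big\},\tag{3}$$
where $\lambda=K_2[\{\ln(ep/s)+\Delta\Lambda\}/n]^{1/2}$. The constants $K_1\in\mathbb N$ and $K_2$ are chosen in turn, sufficiently large in terms of $\kappa$. We take a minimizer with at most $n$ nonzero coefficients, so (3) defines a penalized rule.

Enlarging a marginally screened set along a graph was proposed in [12] and [13, Section 3.3]. Our analysis identifies a depth at which this is optimal.

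### 3.2. Selection of components

Among the unions $I$ of connected components of $\mathcal G$ with $|I|\le s$, let $\hat A$ maximize $\|\hat\delta_I\|$. Set
$$\hat\beta_{\hat A}=S_{\hat A\hat A}^{-1}\hat\delta_{\hat A},\qquad \hat\beta_{\hat A^c}=0.\tag{4}$$
This is a penalized rule whose criterion equals $q-2\hat\delta^\top\beta$ for vectors supported on $\hat A$, and $+\infty$ otherwise.

### 3.3. A node-wise plug-in rule

For comparison, we use a rule that is not of the form (1). Let $\hat\omega_j$ be the column indexed by $j$ of
$$\frac{\nu-|\mathcal N^{(j)}|-1}{\nu}\,\big(S_{\mathcal N^{(j)}\mathcal N^{(j)}}\big)^{-1},$$
extended by zeros. Put $\tilde\beta_j=\hat\omega_j^\top\hat\delta$, and keep the $s$ entries of $\tilde\beta$ that are largest in absolute value. This combines local inversion, as in [21], with thresholding of the transformed mean difference, as in [10].

## 4. Theoretical properties

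The quantities $p,s,\Delta,\mathcal G$ may vary with $n$, while $\kappa$ and $\varepsilon$ are fixed. We use the following conditions.

**(C1)** $s\to\infty$, $s\le p$, $s\ln p\le n^{1-\varepsilon}$ and $\Delta\ge1$.

**(C2)** $A$ is a union of connected components of $\mathcal G$.

The bound on $s\ln p$ follows, for some $\varepsilon$ and large $n$, from Assumption (A1) of [13]. Condition (C2) is equivalent to their Assumption (A2). We impose it only where stated.

### 4.1. Minimax rate of penalized rules

**Theorem 1** (Lower bound). *Under (C1), there is $c=c(\kappa,\varepsilon)>0$ such that, for every sequence of graphs and penalized rules,*
$$\sup_{\theta\in\Theta}\Pr\nolimits_\theta\Big\{L\ge c\,\frac{s\ln(ep/s)+\Delta s\min(\Lambda,\ln n)}{n}\Big\}\to1 .$$

The first term is the familiar cost of estimating a sparse mean difference; compare [4]. The second term is the new one. Our proof of it remains valid when the population means are known and an oracle selects among the $T$ fits.

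**Theorem 2** (Upper bound). *Under (C1), the rule (3) satisfies, uniformly over $\Theta$,*
$$L=O_P\Big\{\frac{s\ln(ep/s)+\Delta s\Lambda}{n}\Big\}.$$

The bounds match when $\Lambda=O(\ln n)$. Their first term tends to zero under (C1), which gives the following characterization.

**Corollary 1.** *Assume (C1) and $\Lambda=O(\ln n)$. A penalized rule with $Q/Q^*\to1$ in probability, uniformly over $\Theta$, exists if and only if $\Delta s\Lambda=o(n)$.*

The data themselves allow more.

**Proposition 1.** *Under (C1) and $d\le n/8$, the rule of Section 3.3 satisfies, uniformly over $\Theta$,*
$$L=O_P\Big\{\frac{s\ln(ep/s)+\Delta d}{n}\Big\}.$$

For bounded degrees, penalization therefore inflates the coefficient of $\Delta$ by a factor of order at least $s\Lambda$.

### 4.2. Exact limit of the error ratio

The next lower bound is local, and it applies even if the active set is known.

**Theorem 3** (Exact constant). *Assume (C1).*

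*(i) Let $\theta_0=(\mu^{(1)},\mu^{(2)},\Omega_0)\in\Theta$ satisfy $|A|=s$ and $\min_{j\in A}\delta_j^2\ge\Delta/(2sn^{\varepsilon/2})$. Fix $u\in(0,1)$. For every sequence of penalized rules, possibly depending on $\theta_0$, there are diagonal matrices $D$ with $\|D\|\to0$ such that $\theta=(\mu^{(1)},\mu^{(2)},\Omega_0+D)$ has the same active set and the same $\Delta$ as $\theta_0$, and*
$$\Pr\nolimits_\theta\{L\ge u\,\Delta s/(8n)\}\to1 .$$

*(ii) If $\Delta\to\infty$, then the rule (4) satisfies*
$$L\le\{1+o_P(1)\}\,\Delta s/(8n)+o_P(1)$$
*uniformly over the parameters in $\Theta$ that satisfy (C2).*

Suppose that some union $A$ of components has exactly $s$ vertices. In part (i), take $\Omega_0=\mathbf I$, with $\delta$ constant on $A$ and zero elsewhere. The perturbed parameter then belongs to $\Theta$ for large $n$ and satisfies (C2). This proves the following.

**Corollary 2.** *Assume (C1), $\Delta\to\infty$ and $\Delta s/n\to a\in[0,\infty]$, and suppose that some union of components has $s$ vertices. Over the parameters satisfying (C2), the smallest worst-case asymptotic upper bound in probability for $Q/Q^*$ among penalized rules is $e^{a/8}$.*

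**Remark 2.** The criterion in part (i) may use the graph obtained by completing $A$ to a clique. By [13, Proposition 1], this is generically the overall graph that semi-supervised GSLDA estimates from unlabeled data. Exact knowledge of that graph therefore does not remove the lower bound.

## 5. Examples

In this section we assume (C1) and $\ln(p/s)\asymp\ln n$. We call a rule *ratio consistent* if $Q/Q^*\to1$ in probability uniformly over $\Theta$.

**Example 1** (Blocks). If all components have bounded size, as in the block model of [13], then $\Lambda\asymp1$. A ratio consistent penalized rule exists exactly when $\Delta=o(n/s)$.

**Example 2** (Bands and lattices). For a band of fixed positive width, including the AR(3) graph of [13], $V(s,\lceil\ln n\rceil)\asymp s\ln n$. For a square pixel grid it is of order $s\ln^2n$. In both cases $\Lambda\asymp\ln\ln n$, and the condition is
$$\Delta=o\{n/(s\ln\ln n)\}.$$

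**Example 3** (Graphs of small diameter). Suppose that $\mathcal G$ is connected with diameter $O(\ln n)$, as are complete binary trees and expanders. Lemma 2 below gives $\Lambda\asymp\ln(2p/s)$, so the condition is $\Delta=o\{n/(s\ln n)\}$. The optimal rate is already attained by (3) with the complete graph, which is an $\ell_1$ method that ignores $\mathcal G$. On these graphs, no penalized rule improves on its worst-case order.

In all three examples, if the degrees are bounded, the node-wise rule is ratio consistent whenever $\Delta=o(n)$.

## 6. Discussion

A graph carries two kinds of information for LDA. It restricts where the active features can lie, and it reduces the noise in covariance estimation. Our results measure how much a penalty gains from the first. Theorem 3 shows that, in the worst case, a penalized rule gains nothing from the second, even in the leading constant.

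The restrictions on these conclusions matter. A penalty with arbitrary dependence on $S$ could reproduce any estimator, so some restriction of that dependence is necessary. Ours also excludes weights computed from sample variances and graphs estimated from the same sample. We do not treat nonglobal stationary points, and we do not know whether the sparsity requirement in (1) can be removed. Finally, Theorems 1 and 2 need not match when $\Lambda/\ln n$ is unbounded, which requires both unbounded degrees and superpolynomial $p$.

## Appendix A. Some comments on penalized rules

The GSLDA penalty is the minimum of $\sum_j\tau_j\|v^{(j)}\|$ over decompositions $\beta=\sum_jv^{(j)}$ with $\operatorname{supp}(v^{(j)})\subseteq\mathcal N^{(j)}$. The other terms of (2) depend on $\beta$ only through $(S^{1/2}\beta,\hat\delta^\top\beta)$, a linear map of rank less than $n$.

Suppose that an optimal decomposition has more than $n$ nonzero terms. Their images satisfy a nontrivial linear relation with coefficients $a_j$. Replace $v^{(j)}$ by $(1+ta_j)v^{(j)}$. The loss is unchanged, and the penalty is affine in $t$ as long as all factors are nonnegative. By optimality it is constant, so we can move $t$ until one term vanishes. Repeating this leaves at most $n$ terms, and hence at most $nd$ nonzero coefficients. The same argument with singleton groups applies to (3).

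## Appendix B. Proofs of the theoretical results

Throughout, $n$ is large, and $c,C$ denote positive constants depending only on fixed quantities. We use standard Gaussian norm and singular value bounds and Bernstein's inequality; see [20].

### B.1. Preliminary lemmas

Put $\gamma(\beta)=\delta^\top\beta/(\Delta\,\beta^\top\Sigma\beta)^{1/2}$, with $\gamma(0)=0$. This is the cosine of the angle between $\beta$ and $\beta^*$ in the inner product defined by $\Sigma$.

**Lemma 1.** *For every intercept, $L\ge\Delta\{1-\gamma(\beta)_+^2\}/8$. If $\hat\beta$ is a function of $(\hat\delta,S)$ and the intercept of Section 3 is used, then, with $a=\sqrt\Delta/2$,*
$$L\le a(a+1)\{1-\gamma(\hat\beta)\}+O_P(\Delta/n)\le C\|\hat\beta-\beta^*\|^2+O_P(\Delta/n).$$

*Proof.* We have $Q=\{\Phi(-a\gamma+\zeta)+\Phi(-a\gamma-\zeta)\}/2$, where
$$\zeta=\{\beta_0+\beta^\top(\mu^{(1)}+\mu^{(2)})/2\}/(\beta^\top\Sigma\beta)^{1/2},$$
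and $\zeta=0$ if $\beta=0$. Minimizing over $\zeta$ gives $Q\ge\Phi(-a\gamma_+)$. For $x\ge0$, the derivative of $-\ln\Phi(-x)$ lies in $[x,x+1]$. Integration gives the lower bound.

The tangent bound for the concave function $\ln\Phi$ at $-a$, together with $\ln\cosh z\le z^2/2$, gives
$$L\le a(a+1)(1-\gamma)+(a+1)^2\zeta^2/2.$$
The average of the sample means is independent of $(\hat\delta,S)$, so $\zeta\sim\mathcal N(0,1/n)$ given $\hat\beta\ne0$. Finally, $1-\gamma(\hat\beta)\le2\kappa\|\hat\beta-\beta^*\|^2/\Delta$. ∎

**Lemma 2.** *We have $V(m,r)\le\lceil m/m'\rceil V(m',r)$ for positive integers $m,m'$. The function $r\mapsto\ln\{2V(s,r)/s\}$ is nondecreasing and subadditive.*

*Proof.* For the first claim, split a set into parts of size at most $m'$. Since $V(s,r)\ge s$, it follows that
$$V(s,r+r')\le V\{V(s,r),r'\}\le2V(s,r)V(s,r')/s.\qquad∎$$

We use two further facts. First, if $N\ge4k$, there is a set $\mathcal V\subseteq\{0,1\}^N$ of vectors with $k$ ones and pairwise Hamming distances greater than $k/2$, such that
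$$\ln|\mathcal V|\ge(k/5)\ln(N/k);\tag{B.1}$$
see [15, Lemma 4.10].

Second, let $\xi_1,\dots,\xi_p$ be centered Gaussian variables with variances at most $C/n$. For $z=C'\{\ln(ep/s)/n\}^{1/2}$ with $C'$ large, integration of the tails gives
$$\sum_j\mathrm E(|\xi_j|-z)_+^2\le\frac{Cs}n,\qquad\text{and hence}\qquad \mathrm E\max_{|I|\le2s}\|\xi_I\|^2\le\frac{Cs\ln(ep/s)}n.\tag{B.2}$$

### B.2. A lower bound for arbitrary criteria

Fix $\theta_0\in\Theta$, with covariance $\Sigma_0=\Omega_0^{-1}$, and a set $U$ such that
$$\delta_j^2\ge\Delta/(2sn^{\varepsilon/2})\quad\text{for all }j\in U.\tag{B.3}$$
Since $\|\delta\|^2\le\kappa\Delta$, we have $|U|\le n$. Consider vectors $f$ satisfying
$$\operatorname{supp}(f)\subseteq U,\quad f^\top\delta=0,\quad\|f\|_0\le s,\quad\|f\|_\infty^2\le\frac{C\ln n}n,\quad f^\top\Sigma_0f=\rho^2.\tag{B.4}$$
We index them by $h=\Sigma_0^{1/2}f$, so that $\|h\|=\rho$.

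Let $D_h$ be diagonal, with entries $\sqrt\Delta f_j/\delta_j$ on $U$ and zero elsewhere. Let $\theta_h$ have the means of $\theta_0$ and precision matrix $\Omega_0+D_h$. This perturbation adds $\sqrt\Delta f$ to $\beta^*$ and leaves $\Delta$ unchanged. Moreover, $D_h$ has rank at most $s$, and
$$\|D_h\|\le t:=C(sn^{\varepsilon/2-1}\ln n)^{1/2}.$$
Put $\chi=n^{\varepsilon/4}\ln p$ and $\eta=1/\ln n$. By (C1),
$$t\sqrt\chi\le Cn^{-\varepsilon/8}\sqrt{\ln n}=o(\eta^3).\tag{B.5}$$

**Lemma 3.** *Let $\pi$ be a probability measure on these vectors $h$, and let $0<b\le\rho$. Let $\pi^*$ be the supremum of the $\pi$-measures of Borel sets of diameter at most $2b+\eta\rho$. Define $\Xi$ in either of two ways:*

*(a) $\Xi=n\rho^2/2$;*

*(b) $\Xi=(k/2)\ln(1+R^2)$, provided that $\pi$ is carried by a subspace $E\perp\Sigma_0^{-1/2}\delta$ of dimension $k=s-1$, and $n\rho^2=R^2k$ with $R$ fixed.*

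*Suppose that $n\rho^2\ge c_0s$ and $\Xi+\ln\pi^*\le-c_0n\rho^2$ for a fixed $c_0>0$. Then, for any $T=e^{o(s)}$ penalized fits,*
$$\int\Pr\nolimits_{\theta_h}\big[L\ge\{1-o(1)\}\Delta b^2/8\text{ for all fits and all intercepts}\big]\,\pi(dh)\to1 .$$

*Proof.* All estimates below are uniform in $h$.

**Step 1: coordinates.** Let $e=\Sigma_0^{-1/2}\delta/\sqrt\Delta$, a unit vector, and let $P$ be the projection onto $e^\perp$. Put $M_h=\Sigma_0^{1/2}D_h\Sigma_0^{1/2}$. Then $M_he=h\perp e$, and so $\rho\le\kappa t$.

Under $\theta_h$, the features multiplied by $\Sigma_0^{-1/2}$ have covariance $\Gamma_h=(\mathbf I+M_h)^{-1}$. Relative to $\mathbb Re\oplus e^\perp$,
$$\Gamma_h^{-1}=\begin{pmatrix}1&h^\top\\h&K_h^{-1}\end{pmatrix},\qquad K_h=(\mathbf I+PM_hP)^{-1}\ \text{ on }e^\perp .$$
After centering, the first coordinate $Y$ has variance $\sigma_h^2=(1-h^\top K_hh)^{-1}$. Given $Y$, the remaining coordinates have law $\mathcal N(-YK_hh,K_h)$.

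Since all $h$ have the same norm, $|\sigma_h-\sigma_{h'}|\le Ct\rho^2$. Also, $K_h^{1/2}-\mathbf I$ has norm at most $Ct$, and its range lies in the fixed subspace $\mathcal U=P\Sigma_0^{1/2}\mathbb R^U$, of dimension at most $n$.

If $\delta^\top\beta\ne0$, define $x(\beta)\in e^\perp$ by
$$\Sigma_0^{1/2}\beta=(\delta^\top\beta/\sqrt\Delta)\{e+x(\beta)\}.$$
The identity $\Gamma_h(e+h)=e$ gives, under $\theta_h$,
$$\gamma(\beta)^{-2}=1+\{x(\beta)-h\}^\top\Gamma_h\{x(\beta)-h\}.$$
Say that $\beta$ *hits* $h$ if $\delta^\top\beta\ne0$ and $\|x(\beta)-h\|\le b$. By Lemma 1, a vector that does not hit $h$ has loss at least $\{1-o(1)\}\Delta b^2/8$ under $\theta_h$. It remains to show that hits have vanishing average probability.

**Step 2: coupling.** Let $\omega=(\bar x^{(1)},\bar x^{(2)},w,Z,y)$ have the following law $\mathbb P_h$. The means have their law under $\theta_h$ and are independent of the rest. The variable $\nu w$ is $\chi^2_\nu$. The matrix $Z$ is an independent standard Gaussian map from $e^\perp$ to $\mathbb R^{\nu-1}$. Finally,
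$$y\mid(w,Z)\sim\mathcal N\{\sigma_hK_hh+\eta h,\ K_h/(\nu w)\}.$$
Define a symmetric matrix $S_h(\omega)$ by requiring that, whenever $\Sigma_0^{1/2}\beta=ae+x$ with $x\perp e$,
$$\beta^\top S_h(\omega)\beta=w(a\sigma_h-y^\top x+\eta h^\top x)^2+\|ZK_h^{1/2}x\|^2/\nu.\tag{B.6}$$

Under $\mathbb P_h$, the means and $S_h(\omega)$ have the joint law of the means and $S$ under $\theta_h$. To see this, represent $\nu S$ as the Gram matrix of $\nu$ independent centered observations. By Step 1, their scores in direction $\beta$ form the vector
$$\sigma_h(a-h^\top K_hx)\,\xi+Z'K_h^{1/2}x,$$
where $\xi\in\mathbb R^\nu$ and $Z'$ are independent and standard Gaussian. Split this vector along $\xi$ and $\xi^\perp$, as in Bartlett's decomposition. This yields (B.6), with $w=\|\xi\|^2/\nu$ and
$$y-\eta h=\sigma_hK_hh-K_h^{1/2}Z'^\top\xi/\|\xi\|^2 .$$

**Step 3: a fit cannot hit two separated targets.** Let $\mathcal X$ be the union of the subspaces $P\Sigma_0^{1/2}\mathbb R^I$ over $|I|\le n^{1+\varepsilon/4}$. Let $\mathcal E$ be the event that $1/2\le w\le2$,
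$$\|Zx\|\le C\sqrt n\,\|x\|\quad(x\in\mathcal U),$$
and
$$\|Zx\|\le C\sqrt{n\chi}\,\|x\|,\qquad|y^\top x|\le C\sqrt\chi\,\|x\|\quad(x\in\mathcal X).$$
This event does not depend on $h$. The set $\mathcal X$ is a union of at most $e^{n\chi}$ subspaces, each of dimension at most $n\chi$. Gaussian norm bounds and a union bound give $\mathbb P_h(\mathcal E)\to1$ for large $C$.

Fix $\omega\in\mathcal E$, and write $q_h(x)$ for the right side of (B.6) with $a=1$. Suppose that $\|h-h'\|>2b+\eta\rho$, $x\in\mathcal X$ and $\|x-h\|\le b$. Then $\|x\|\le2\rho$. Since $\|h\|=\|h'\|$,
$$(h-h')^\top x\ge\|h-h'\|\,(\|h-h'\|/2-b)\ge\eta^2\rho^2/2 .$$
The numbers $\sigma_h-y^\top x+\eta h^\top x$ and $\sigma_{h'}-y^\top x+\eta h'^\top x$ are both $1+o(1)$, because $|y^\top x|\le Ct\sqrt\chi$. The first exceeds the second by at least $\eta^3\rho^2/2-Ct\rho^2$.

For $g\in\{h,h'\}$, the bound on $\mathcal U$ gives $\|Z(K_g^{1/2}-\mathbf I)x\|\le C\sqrt n\,t\rho$. Therefore
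$$\big|\|ZK_g^{1/2}x\|^2-\|Zx\|^2\big|/\nu\le Ct\sqrt\chi\,\rho^2 .$$
Together with (B.5), these estimates show that
$$q_h(x)-q_{h'}(x)\ge\rho^2(\eta^3/4-Ct\sqrt\chi)>0.\tag{B.7}$$

Now evaluate one fit at $S_h(\omega)$ and at $S_{h'}(\omega)$, obtaining $\beta$ and $\beta'$. Both evaluations use the same criterion $F$, since the sample means are the same. We count data in the null set where Definition 1 fails as misses. This set can be chosen independently of $h$, because the sampling laws are mutually absolutely continuous.

If $\beta$ hits $h$ and $\beta'$ hits $h'$, then (B.7) and its symmetric version give
$$\beta^\top S_h\beta>\beta^\top S_{h'}\beta,\qquad\beta'^\top S_{h'}\beta'>\beta'^\top S_h\beta'.$$
Optimality and strict monotonicity now yield the contradiction
$$\begin{aligned}F(\beta^\top S_h\beta,\beta)&\le F(\beta'^\top S_h\beta',\beta')<F(\beta'^\top S_{h'}\beta',\beta')\\&\le F(\beta^\top S_{h'}\beta,\beta)<F(\beta^\top S_h\beta,\beta).\end{aligned}$$
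Thus the targets hit by one fit form a set of diameter at most $2b+\eta\rho$. For each $\omega\in\mathcal E$, it follows that
$$\pi\{h:\text{some fit evaluated at }S_h(\omega)\text{ hits }h\}\le T\pi^*.\tag{B.8}$$

**Step 4: change of measure.** Put $H=\mathbf I+R^2P_E$ in case (b), where $P_E$ projects onto $E$. Put $R=0$ and $H=\mathbf I$ in case (a). Let $\mathbb P_\circ$ be defined like $\mathbb P_h$, except that the means have their law under $\theta_0$ and $y\mid(w,Z)\sim\mathcal N\{0,H/(\nu w)\}$.

Under $\mathbb P_h$, write $\sqrt{\nu w}\,y=m+\zeta$. Here $\zeta\sim\mathcal N(0,K_h)$ is independent of $w$, and
$$m=\sqrt{\nu w}\,(\sigma_hK_hh+\eta h),\qquad\|m-\sqrt n\,h\|=o_P(\sqrt n\rho).$$
For $K\in\{K_h,\Gamma_h\}$, the matrix $K-\mathbf I$ has rank at most $s$ and norm at most $Ct$. Hence $\xi^\top(K-\mathbf I)\xi-\ln\det K=O_P(st)$ for standard Gaussian $\xi$. Twice the log-likelihood ratio contains three such terms, one from each sample mean and one from $y$. The Gaussian density formula gives
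$$2\ln\frac{d\mathbb P_h}{d\mathbb P_\circ}=O_P(st)+\ln\det H+\zeta^\top(H^{-1}-\mathbf I)\zeta+m^\top H^{-1}m+2m^\top H^{-1}\zeta .$$

The last term is $O_P(\sqrt n\rho)$, and $m^\top H^{-1}m=n\rho^2/(1+R^2)+o_P(n\rho^2)$. In case (b), we also have $\ln\det H=k\ln(1+R^2)$ and
$$\zeta^\top(H^{-1}-\mathbf I)\zeta=-R^2k/(1+R^2)+o_P(k).$$
In both cases, therefore, $\ln(d\mathbb P_h/d\mathbb P_\circ)=\Xi+o_P(n\rho^2)$.

Restrict to $\mathcal E$ and to the event that this logarithm is at most $\Xi+c_0n\rho^2/2$. By Fubini's theorem and (B.8), the average probability of a hit is at most
$$o(1)+T\pi^*\exp(\Xi+c_0n\rho^2/2)\le o(1)+T\exp(-c_0n\rho^2/2)\to0.\qquad∎$$

### B.3. Proof of Theorem 1

We prove a lower bound for each of the two terms. Using the larger one at each $n$ proves the theorem.

**A parameter with many visible mean differences.** Put
$$\alpha=\frac{1-\kappa^{-1}}4,\qquad r_0=\Big\lfloor\frac{\varepsilon\ln n}{8\ln(1/\alpha)}\Big\rfloor,\qquad s'=\lfloor s/2\rfloor .$$
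Choose $A_0$ of size $s'$ with $|B(A_0,r_0)|=V(s',r_0)$. List this ball in order of distance from $A_0$, and let $U$ consist of its first $\min\{V(s',r_0),\lfloor sn^{\varepsilon/4}\rfloor\}$ vertices.

Assign to each $j\in U\setminus A_0$ an adjacent parent $j^-\in U$ that is closer to $A_0$. This gives a forest with roots $A_0$ and depth at most $r_0$. Let $m_j$ count the descendants of $j$, including $j$. Define
$$W_{j,j^-}=\alpha\sqrt{m_j/m_{j^-}},$$
with all other entries zero. The columns of $W$ have disjoint supports and norms at most $\alpha$, so $\|W\|\le\alpha$. Thus $\Omega_0=\mathbf I-W-W^\top$ is supported on $\mathcal G$, with spectrum in
$$[1-2\alpha,1+2\alpha]\subset(\kappa^{-1},\kappa)\cap[1/2,3/2].$$

Let $v_j=\sqrt{m_j/|U|}$ on $A_0$ and $v_j=0$ elsewhere, so that $\|v\|=1$. Choose the means so that $\delta=a\Sigma_0v$, where $a>0$ and $a^2=\Delta/(v^\top\Sigma_0v)\ge\Delta/2$. The discriminant vector is then $av$.

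Every term of $\Sigma_0=\sum_{l\ge0}(W+W^\top)^l$ is entrywise nonnegative. Keeping only the path from the root to $j\in U$, along which the weights telescope, gives
$$\delta_j\ge a\,\alpha^{r_0}\sqrt{m_j/|U|}.$$
Since $\alpha^{2r_0}\ge n^{-\varepsilon/4}$ and $|U|\le sn^{\varepsilon/4}$, condition (B.3) holds.

**The second term.** Form $N=\lfloor|U|/2\rfloor$ disjoint pairs in $U$. On the $i$th pair choose a unit vector $g_i$ orthogonal to $\delta$. Let $k=\lfloor s/20\rfloor$. Then $N\ge4k$. Since $V(s,r_0)\le3V(s',r_0)$,
$$N/k\ge8|U|/s\ge\min\{2V(s,r_0)/s,\ n^{\varepsilon/4}\}.$$
As $r_0\asymp\ln n$, Lemma 2 and (B.1) give a packing $\mathcal V$ with
$$\ln|\mathcal V|\ge c_1s\min(\Lambda,\ln n)=:n\rho^2 .$$

For each $z\in\mathcal V$, let $f$ be the positive multiple of $\sum_iz_ig_i$ with $f^\top\Sigma_0f=\rho^2$. Then $\|f\|_\infty^2\le C\rho^2/k\le C\ln n/n$, so (B.4) holds. Every $\theta_h$ lies in $\Theta$, since $s'+2k\le s$ and $\|D_h\|\to0$.

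Distinct vectors $f,f'$ have cosine in $[0,3/4]$, so $\|f-f'\|^2\ge7\|f\|^2/16$. The condition number of $\Sigma_0$ is at most $3$, whence $\|h-h'\|^2\ge7\rho^2/48>\rho^2/9$.

Take $\pi$ uniform on these vectors and $b=\rho/8$. Then $\pi^*=1/|\mathcal V|\le e^{-n\rho^2}$. Lemma 3(a) gives an $h$ for which $L\ge c\Delta s\min(\Lambda,\ln n)/n$ with probability tending to one.

**The first term.** We give the standard argument. Take $\mathcal V$ from (B.1) with $N=p-1$ and the same $k$. Put $m=(k/20)\ln(N/k)$, and now let $\rho^2=8m/(n\Delta)=o(1)$. Use $\Sigma=\mathbf I$ and $\mu^{(1)}=-\mu^{(2)}=\delta/2$, where
$$\delta=\sqrt\Delta\,\big(\sqrt{1-\rho^2},\ \rho z/\sqrt k\big),\qquad z\in\mathcal V .$$
The unit vectors $\delta/\sqrt\Delta$ are more than $\rho/\sqrt2$ apart. Hence the events $\{1-\gamma(\hat\beta)_+^2\le\rho^2/20\}$ for different $z$ are disjoint.

Relative to the model with $z=0$, the log-likelihood ratio has law $\mathcal N(m,2m)$ under model $z$. The average probability of these events is thus at most $o(1)+e^{2m}/|\mathcal V|$. This tends to zero, because $\ln|\mathcal V|\ge4m\to\infty$. For some $z$, Lemma 1 gives $L\ge\Delta\rho^2/160\ge cs\ln(ep/s)/n$ with probability tending to one. ∎

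### B.4. Proof of Theorem 2

**Decay along the graph.** Exponential decay of inverses of sparse matrices is classical [7]. We also need it for $\Sigma_{AA}^{-1}$, and use the conjugation argument of Combes and Thomas [6].

For a vertex set $I$, put $\phi(j)=\min\{\operatorname{dist}(j,I),r\}$ and $\Psi=\operatorname{diag}(e^{a\phi(j)})$. The matrix $\Omega$ is block tridiagonal with respect to the levels of $\phi$, and each of its two off-diagonal parts has norm at most $\kappa$. For a small $a=a(\kappa)>0$,
$$\|\Psi\Omega\Psi^{-1}-\Omega\|\le2\kappa(e^a-1)\le1/(4\kappa^3).$$
It follows that $\|\Psi\Sigma\Psi^{-1}\|\le2\kappa$ and $\|\Psi\Sigma\Psi^{-1}-\Sigma\|\le1/(2\kappa)$. Restricting the last inequality to $A$ and inverting gives $\|\Psi_{AA}\Sigma_{AA}^{-1}\Psi_{AA}^{-1}\|\le2\kappa$.

Take $K_1\ge1/a$, so that $e^{-ar}\le1/n$. For $z$ supported on $I$, we obtain
$$\|(\Sigma z)_{B(I,r)^c}\|\le\frac{2\kappa\|z\|}n,\qquad\|(\Sigma_{AA}^{-1}z_A)_{A\setminus B(I,r)}\|\le\frac{2\kappa\|z\|}n.\tag{B.9}$$

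**Screening error.** If $|J|=p$, nothing is discarded. Otherwise $J\setminus B(A,r)$ contains a set $J'$ of size $s$. The definition of $J$ gives $\|\hat\delta_{A\setminus J}\|\le\|\hat\delta_{J'}\|$. The first bound in (B.9), with $I=A$ and $z=\beta^*$, gives $\|\delta_{J'}\|\le C\sqrt\Delta/n$. Hence, by (B.2),
$$\|\delta_{A\setminus J}\|\le C\sqrt\Delta/n+2\max_{|I|\le s}\|(\hat\delta-\delta)_I\|=O_P(\lambda\sqrt s).$$
In the identity $\beta_A^*=\Sigma_{AA}^{-1}\delta_A$, split $\delta_A$ over $A\cap J$ and $A\setminus J$. The second bound in (B.9), with $I=J$, yields
$$\|\beta^*_{\mathcal C^c}\|\le C\sqrt\Delta/n+\kappa\|\delta_{A\setminus J}\|=O_P(\lambda\sqrt s).\tag{B.10}$$
Lemma 2 also gives $|\mathcal C|\le3V(s,r)^2/s\le se^{2K_1\Lambda}$.

**Estimation error.** We use a Lasso argument with a tuning parameter below the universal threshold, in the spirit of [2]. Let $\beta^\circ$ equal $\beta^*$ on $\mathcal C$ and zero elsewhere. It is feasible for (3), and $(\mathcal C,\beta^\circ)$ is independent of $S$.

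Put $\xi'=(\Sigma-S)\beta^\circ$. Given $\hat\delta$, Bernstein's inequality shows that
$$\Pr\big(|\xi_j'|>z\sqrt{\Delta/n}\big)\le2\exp\{-c\min(z^2,z\sqrt n)\}.$$
Since $\Lambda=o(n)$, integration from $z=K_2\sqrt\Lambda/8$ gives, for large $K_2$,
$$\mathrm E\sum_{j\in\mathcal C}(|\xi'_j|-\lambda/8)_+^2\le C\frac{\Delta s}n\,e^{2K_1\Lambda-cK_2^2\Lambda}\le C\frac{\Delta s}n .$$
Let $\xi=\hat\delta-\delta+\xi'$. Combining this estimate with (B.2) and (B.10), we find
$$Y:=\|\Sigma(\beta^*-\beta^\circ)\|+\Big\{\sum_{j\in\mathcal C}(|\xi_j|-\lambda/4)_+^2\Big\}^{1/2}=O_P(\lambda\sqrt s).$$

Write $v=\hat\beta-\beta^\circ$. Since $\hat\delta-S\beta^\circ=\xi+\Sigma(\beta^*-\beta^\circ)$, optimality in (3) implies
$$v^\top Sv\le2Y\|v\|+\frac\lambda2\|v\|_1+\lambda(2\|v_A\|_1-\|v\|_1).$$
Therefore
$$v^\top Sv+\frac\lambda2\|v\|_1\le2(Y+\lambda\sqrt s)\|v\|.\tag{B.11}$$
In particular, $\|v\|_1\le O_P(\sqrt s)\|v\|$.

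By [17, Theorem 1], with probability at least $1-Ce^{-c\nu}$, all $z\in\mathbb R^p$ satisfy
$$(z^\top Sz)^{1/2}\ge\tfrac14\|\Sigma^{1/2}z\|-9(\kappa\ln p/\nu)^{1/2}\|z\|_1 .$$
As $s\ln p=o(n)$, we get $v^\top Sv\ge c\|v\|^2$ with probability tending to one. Then (B.11) gives $\|v\|=O_P(\lambda\sqrt s)$. The theorem follows from (B.10) and Lemma 1. ∎

### B.5. Proof of Proposition 1

Let $\omega_j$ be column $j$ of $\Omega$, and write $N=\mathcal N^{(j)}$. Since $\omega_j$ is supported on $N$, its restriction to $N$ is the column of $\Sigma_{NN}^{-1}$ indexed by $j$.

For fixed $z\ne0$, the ratio $\nu z^\top\Sigma_{NN}^{-1}z/(z^\top S_{NN}^{-1}z)$ has law $\chi^2_{\nu-|N|+1}$ [16, Theorem 3.2.12]. Each quadratic form of the rescaled inverse in Section 3.3 is therefore unbiased, with variance at most $C\|z\|^4/n$. By polarization,
$$\sum_j\mathrm E\{(\hat\omega_j-\omega_j)^\top\delta\}^2\le\frac Cn\sum_j\|\delta_{\mathcal N^{(j)}}\|^2\le\frac{Cd\Delta}n .$$

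Since $d\le n/8$, the Gaussian singular value bound gives $\max_j\|\hat\omega_j\|\le C$ with probability at least $1-pe^{-cn}\to1$. Given such an $S$, the variables $\hat\omega_j^\top(\hat\delta-\delta)$ satisfy (B.2). Thus
$$\max_{|I|\le2s}\|(\tilde\beta-\beta^*)_I\|^2=O_P\big[\{s\ln(ep/s)+d\Delta\}/n\big].$$
On $I=A\cup\operatorname{supp}(\hat\beta)$, the vector $\hat\beta$ is a best $s$-sparse approximation of $\tilde\beta$. Hence $\|\hat\beta-\beta^*\|\le2\|(\tilde\beta-\beta^*)_I\|$, and Lemma 1 applies. ∎

### B.6. Proof of Theorem 3

**Part (i).** Choose $u'\in(u,1)$ and a fixed $R\ge1$ with $u'(1+R^{-2})<1$. Take $U=A$, $k=s-1$, $\rho^2=R^2k/n$ and $b^2=u'k/n$. Let $\pi_0$ be uniform on the sphere of radius $\rho$ in the $k$-dimensional space
$$E=\Sigma_0^{1/2}\{f:\operatorname{supp}(f)\subseteq A,\ f^\top\delta=0\}.$$
Concentration on the sphere and a union bound give $\|f\|_\infty^2\le C\ln n/n$ with $\pi_0$-probability at least $1/2$. Let $\pi$ be $\pi_0$ conditioned on this event. Then (B.4) holds, and the active set of $\theta_h$ equals $A$ for $\pi$-almost every $h$.

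Let $\mathcal B$ be a Borel subset of the sphere with diameter at most $2b+\eta\rho$. The set
$$\{zh:h\in\mathcal B,\ 1-1/k\le z\le1\}$$
has diameter at most $2b+\eta\rho+2\rho/k$. It occupies a fraction at least $\pi_0(\mathcal B)/2$ of the ball of radius $\rho$ in $E$.

The isodiametric inequality [8] states that a set in $\mathbb R^k$ has volume at most that of a ball of the same diameter. Since $\pi\le2\pi_0$, it gives
$$\pi^*\le4(b/\rho+\eta/2+1/k)^k .$$
Consequently,
$$\frac k2\ln(1+R^2)+\ln\pi^*\le\frac k2\ln\{u'(1+R^{-2})\}+o(k)\le-ck .$$
Lemma 3(b) now gives an $h$, with active set $A$, for which $L\ge\{u'-o(1)\}\Delta s/(8n)$ with probability tending to one. Take $D=D_h$.

**Part (ii).** The matrix $\Sigma$ is block diagonal over the components of $\mathcal G$. Under (C2), $\delta$ is therefore supported on $A$. Let $\tilde\delta$ equal $\hat\delta$ on $\hat A$ and zero elsewhere. The definition of $\hat A$ gives $\|\hat\delta_{A\setminus\hat A}\|\le\|\hat\delta_{\hat A\setminus A}\|$. By (B.2),
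$$\|\tilde\delta-\delta\|\le3\max_{|I|\le s}\|(\hat\delta-\delta)_I\|=o_P(1).$$
In the inner product defined by $\Sigma$, the angle between $\Omega\tilde\delta$ and $\beta^*$ is thus $o_P(\Delta^{-1/2})$.

Condition on $\hat\delta$. Put $\tilde S=\Sigma_{\hat A\hat A}^{-1/2}S_{\hat A\hat A}\Sigma_{\hat A\hat A}^{-1/2}$, and let $z$ be the unit vector along $\Sigma_{\hat A\hat A}^{-1/2}\hat\delta_{\hat A}$. By block diagonality, the angle between $\hat\beta$ and $\Omega\tilde\delta$ equals the Euclidean angle between $\tilde S^{-1}z$ and $z$.

The matrix $\nu\tilde S$ is standard Wishart of dimension at most $s=o(n)$, so $\|\tilde S^{-1}\|=1+o_P(1)$. Also, $\|(\tilde S-\mathbf I)z\|^2$ has the law of
$$(w-1)^2+w\chi^2_{|\hat A|-1}/\nu,$$
where $\nu w\sim\chi^2_\nu$ is independent of the other chi-square variable. Since $s\to\infty$, it follows that $\|\tilde S^{-1}z-z\|\le\{1+o_P(1)\}\sqrt{s/n}$.

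By the triangle inequality, the angle $\vartheta$ between $\hat\beta$ and $\beta^*$ satisfies
$$\vartheta\le\{1+o_P(1)\}\sqrt{s/n}+o_P(\Delta^{-1/2}).$$
Lemma 1, $\Delta\to\infty$ and $1-\cos\vartheta\le\vartheta^2/2$ give
$$L\le\{1+o(1)\}\Delta\vartheta^2/8+O_P(\Delta/n)\le\{1+o_P(1)\}\Delta s/(8n)+o_P(1).\qquad∎$$
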